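# A Space-Optimal Anytime Tracking Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider independent trials in $[0,1]$ whose means drift in an unknown way. We want to estimate the current mean after every trial, within a constant factor of the error bound of the best sliding window, with all estimates valid simultaneously with probability $1-\delta$. Known methods keep statistics for every time scale, which takes order $\log^2 t$ bits after $t$ trials. We give a deterministic algorithm that uses $O(\log t)$ bits, that is, a constant number of words, and constant worst-case time per trial. For fixed $\delta$ this memory is optimal up to a constant factor. The error adapts to the variance, and has the iterated-logarithm rate when there is no drift. We also track a quantile of drifting continuous distributions while storing only a constant number of trials, with an extra error term that matters only for windows shorter than about $\ln^3(t/\delta)$. The main tool is a deterministic sketch of $O(\log t)$ bits that recovers a window sum at every scale, up to any fixed fraction of the fluctuation of the data in that window.

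## 1 Introduction

An algorithm that monitors a data stream often needs the current value of a quantity that it observes only through noise. It reads independent trials $X_1,X_2,\dots$, and after the $t$th it must estimate $\mu_t=E[X_t]$.

When the mean is constant, two counters suffice. Gavaldà [8] showed that their ratio is accurate at all times simultaneously, with error of order $\sqrt{(\ln\ln t+\ln(1/\delta))/t}$. His report ends with two questions. One concerns quantities other than the mean. The other, which he considered probably more important, asks for estimators that follow a changing distribution and remain accurate at all times, particularly in the Data Stream model.

The statistical side of the second question is well understood. A short window of recent trials is noisy and a long one is stale, and by comparing windows of lengths $1,2,4,\dots$ one can do nearly as well as the best of them [9, 15, 16]. In a stream, this comparison appears to require a counter for each of the $\log t$ scales. The widely used ADWIN algorithm of Bifet and Gavaldà [2] works in this way. As we show in Section 6, logarithmically many statistics are indeed necessary, at confidence $1-1/t$, if they are linear and fixed in advance.

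Our main result is that this cost can be avoided. **Up to a constant factor, tracking a drifting mean takes no more memory and no more time than estimating a constant one.** The algorithm needs no information on the drift or the variance. With $O(\log t)$ time per trial, and still a constant number of words, it also adapts to polynomial trends of any fixed degree.

The reason is that only a few bits of each counter are informative. Suppose that the running sum was recorded $w$ steps ago. Its low bits are swamped by the fluctuation of the last $w$ trials. Its high bits can be extrapolated from more recent records, with an error of the order of the same fluctuation. A constant number of bits remain in between. We show that this holds for every input sequence, and that these bits can be maintained online.

The same idea gives a reduction from tracking to one-shot estimation, for quantities defined by an equation $E[\psi(x,X)]=p$ with bounded $\psi$. It requires a one-shot algorithm that tolerates a small drift, and it adds only two stored candidates and $O(\log t)$ bits. We apply it to quantiles.

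Section 2 gives definitions and reviews earlier work. Section 3 constructs the sketch. Section 4 presents the tracker for means, and Section 5 the reduction and the tracker for quantiles. Section 6 proves lower bounds, and Section 7 lists open questions.

## 2 Trackers and Previous Results

Let $X_1,X_2,\dots$ be independent with values in $[0,1]$, and let $\delta\in(0,1/2]$. At time $t$, the *window* of length $w\le t$ consists of the times $t-w<s\le t$.

**Definition 1** *Fix a degree $k\ge0$. With $s$ ranging over the window and $P$ over real polynomials, let*
$$D_t(w)=\min_{\deg P\le k}\max_s|\mu_s-P(s)|,\qquad V_t(w)=\sum_s Var(X_s),$$
$$\ell_t(w)=1+\ln\frac1\delta+\ln\frac tw+\ln\ln(ew).$$
*The error bound of the window is*
$$B_t(w)=D_t(w)+\frac{\sqrt{V_t(w)\,\ell_t(w)}}{w}+\frac{\ell_t(w)}{w}.$$

**Definition 2** *A tracker receives $\delta$ and outputs a number $\hat\mu_t$ after each trial. It is $k$-adaptive if there is a constant $C$ such that, for every $\delta$ and every sequence of trials as above,*
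$$\Pr\Big[\,\forall t:\ |\hat\mu_t-\mu_t|\le C\min_{1\le w\le t}B_t(w)\Big]\ge1-\delta.$$

Remarks:

- The basic case is $k=0$, where $D_t(w)$ is half the range of the means in the window.
- For identically distributed trials, $w=t$ gives the rate of [8] up to a constant, including its dependence on the variance.
- The definition covers relative error. If $\epsilon\le1$ and the means stay within $(1\pm\epsilon)\mu_t$ on a window with $w\ge\ell_t(w)/(\epsilon^2\mu_t)$, then $B_t(w)=O(\epsilon\mu_t)$.
- A tracker outputs no margin. Under arbitrary drift it could not exclude a jump at the last step.
- Memory includes work space and output. Words have $\Theta(\log t)$ bits. Arithmetic, shifts, Boolean operations and finding the leading bit take unit time. Only the leading $O(\log t)$ bits of a trial are read, and $\lceil\ln(1/\delta)\rceil$ is a read-only parameter.

The closest earlier results are the following.

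1. Without drift, optimal one-shot estimation is due to Dagum et al. [4]. The iterated logarithm is sufficient and necessary for anytime estimation [6, 8].
2. Bounds like that of Definition 2 follow from Lepski's method [15], in particular from the intersection of confidence intervals of Goldenshluger and Nemirovski [9]. Mazzetto and Upfal [16] give such bounds for learning under drift. We claim no novelty for this statistical principle.
3. ADWIN [2] keeps $O(\log W)$ counters for a current window of length $W$. This is order $\log^2t$ bits when $W$ is comparable to $t$. Logarithmically many summaries also appear in adaptive online learning [11] and in detecting changes of unknown size [17].
4. Counting in a sliding window of length $w$ to constant relative error takes $\Theta(\log^2w)$ bits [5]. For sums with polynomially decaying weights, Kopelowitz and Porat [14] reach constant relative error in $O(\log t)$ bits, improving on Cohen and Strauss [3]. Additive error $\epsilon w$ in one window takes $\Theta(1/\epsilon+\log w)$ bits for $\epsilon\ge1/w$ [1].
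5. For randomly ordered streams, without drift, Guha and McGregor [10] estimate a quantile in a constant number of words, within polylogarithmic factors of the sampling error.

The results in (4) do not give small trackers, because a tracker needs window sums to within the noise level, about $\sqrt w$. At that accuracy their memory bounds are polynomial in $w$. To our knowledge, order $\log^2 t$ bits was the best available for Definition 2.

## 3 A Sketch for Partial Sums at All Scales

### 3.1 Preliminaries

Let $x_1,x_2,\dots$ be arbitrary integers in $\{0,\dots,R\}$, and let $S(s)=x_1+\dots+x_s$. Define the *fluctuation*
$$\Phi(s,t)=\min_{\deg P\le k+1}\ \max_{s\le i\le t}|S(i)-P(i)|.$$
For $k=0$ this is the distance of the running sum from a straight line. It cannot decrease when the interval grows, and $\Phi(s,t)\le S(t)-S(s)$.

Fix an integer $m\ge4(k+2)$. At time $t$, a time $s\in\{0,\dots,t\}$ has *age* $t-s$. Its *stride* is the least $h\in\{1,2,4,\dots\}$ with $t-s\le mh$. We call $s$ a *checkpoint* if its stride divides it. Schedules of this kind are standard; see e.g. [11]. The following properties are immediate.

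- A time that stops being a checkpoint never becomes one again.
- If $h$ is a power of two, every multiple of $h$ of age at most $mh$ is a checkpoint. In particular, every $w\le t$ has a checkpoint with age in $[(1-2/m)w,\,w]$.
- At most $m+1$ checkpoints have ages in any range $[A,2A]$. Hence there are $O(m\log 2t)$ in all.

### 3.2 The General Bound

**Theorem 3** *Fix $k$, $m$ as above and $\eta\in(0,1]$. There is a deterministic streaming algorithm that, at every time $t$, can list the checkpoints $s$ from youngest to oldest, with integers $v(s)$ and $u(s)$ such that*
$$0\le S(s)-v(s)\le u(s)\le\eta\,\Phi(s,t),$$
*and $u$ is nondecreasing with age. It uses $O_k(m\log(2/\eta)\log(2Rt))$ bits. An update or a listing takes $O_k(m\log(2Rt))$ operations on numbers of $O_k(\log(2Rt/\eta))$ bits.*

We store residuals from polynomial extrapolation, a device that goes back to the entropy bounds of Kolmogorov and Tikhomirov [13]. Here the data determine the precision, which is lowered as a record ages.

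**Proof of Theorem 3.** Each checkpoint has an exponent $e(s)\ge0$, and we set
$$v(s)=2^{e(s)}\lfloor S(s)/2^{e(s)}\rfloor,\qquad u(s)=2^{e(s)}-1.$$
When $e(s)$ is raised, the new $v(s)$ can be computed from the old one. Thus rounding errors do not accumulate. Checkpoints of age at most $m$ have exponent $0$.

Let $s$ be a checkpoint of age $a>m$ and stride $h$. Then $a>mh/2\ge2(k+2)h$. So $s+h,\dots,s+(k+2)h$ are checkpoints, with ages between $a/2$ and $a$. Define
$$\mathrm{pred}(s)=\sum_{i=1}^{k+2}(-1)^{i+1}\binom{k+2}{i}v(s+ih),\qquad M=\lceil2^{k+4}/\eta\rceil.$$
We maintain three invariants:

(I1) $e(s)$ is nondecreasing with age;

(I2) $u(s)\le\eta\,\Phi(s,t)$;

(I3) $|v(s)-\mathrm{pred}(s)|\le M2^{e(s)}$ whenever $s$ has age greater than $m$.

```
procedure Update(x)
  t := t + 1;  v(t) := v(t-1) + x;  e(t) := 0;
  discard the times that are no longer checkpoints;
  for each checkpoint s of age > m, from youngest to oldest, do
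    e(s) := max(e(s), exponent of the next younger checkpoint);
    truncate v(s);
    while |v(s) - pred(s)| > M * 2^e(s) do
      e(s) := e(s) + 1;  truncate v(s);
    end while
  end for
```

Figure 1: Updating the sketch

*Correctness.* The procedure in Figure 1 enforces (I1) and (I3). By monotonicity of $\Phi$, (I2) survives both the increase of $t$ and the copying of a younger exponent.

It remains to check the inner loop. Up to sign, $v(s)-\mathrm{pred}(s)$ is a finite difference of $v$ of order $k+2$. This difference annihilates polynomials of degree at most $k+1$, and the absolute values of its coefficients sum to $2^{k+2}$. By (I2), each value involved is within $(1+\eta)\Phi(s,t)$ of the polynomial that attains $\Phi(s,t)$. Therefore
$$|v(s)-\mathrm{pred}(s)|\le2^{k+3}\Phi(s,t).$$
So the exponent passes from $e$ to $e+1$ only if
$$2^{e+1}<2^{k+4}\Phi(s,t)/M\le\eta\,\Phi(s,t).$$
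This preserves (I2). It also shows that the loop ends, and that every exponent is at most $\log_2(Rt)$.

*Memory.* We store $t$ and the $m+1$ youngest values in full. For each other checkpoint, in order of age, we store two fields:

- the increase of its exponent over the preceding one, in unary;
- the integer $v(s)/2^{e(s)}-\lfloor\mathrm{pred}(s)/2^{e(s)}\rfloor$.

By (I1) the increases telescope, so the first fields take $O(m\log 2t+\log(Rt))$ bits in total. By (I3) each second field takes $O(\log M)$ bits. The checkpoints themselves are determined by $t$.

The string is decoded from youngest to oldest. Since $\mathrm{pred}(s)$ involves only checkpoints at least half as old as $s$, the decoder needs to remember only the last $m+1$ values. The same holds for the encoder. An update decodes the old string and writes the new one in a single pass, so the uncompressed list is never held in memory.

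*Time.* Each inner loop starts at or above the final exponent of the preceding checkpoint. Hence all the inner loops of one pass make at most $\log_2(Rt)$ increments together. The remaining work is $O_k(1)$ per checkpoint, plus reading and writing the unary fields. ∎ (Theorem 3)

### 3.3 Special Case: Independent Trials

For independent trials, the fluctuation is bounded by the drift plus the noise. The next lemma bounds the noise in all windows at once. It and the later lemmas are proved in the Appendix.

**Lemma 4** *There is an absolute constant $C$ with the following property. Let $Y_1,Y_2,\dots$ be independent with values in $[0,1]$. With probability at least $1-\delta/2$, for all $w\le t$ and every interval $I\subseteq(t-w,t]$,*
$$\Big|\sum_{s\in I}(Y_s-E[Y_s])\Big|\le C\Big(\sqrt{V\ell_t(w)}+\ell_t(w)\Big),\quad\text{where } V=\sum_{t-w<s\le t}Var(Y_s).$$

## 4 An Anytime Tracking Algorithm

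The tracker forms one interval per scale and combines them by a form of the rule in [9]. For a closed interval $J$, let $\mathrm{proj}_J$ map each real number to the nearest point of $J$.

**Lemma 5** *Let $I_0,\dots,I_n$ be closed bounded intervals with $\mathrm{dist}(\mu,I_i)\le d_i$, where $d_0\le\dots\le d_n$. Put $J_0=I_0$ and $J_i=\mathrm{proj}_{J_{i-1}}(I_i)$. Then every point of $J_n$ is within $\min_i(d_i+|I_i|)$ of $\mu$.*

For $N=4,8,16,\dots$, a separate copy of the algorithm reads the trials in $(N/4,N]$ and supplies the outputs in $(N/2,N]$. At most two copies are alive at once, and the one supplying the output has read at least the last $t/2$ trials. If $t\le2$ or $N<\ln(1/\delta)$ we output $0$, which suffices because then $B_t(w)\ge1/2$ for all $w$.

Each copy keeps two sketches, with $\eta=1$ and $m=4(k+2)$. The first receives $x_s=\lfloor NX_s\rfloor$. The second receives $(x_s-x_{s-1})^2$ when $s$ is even and the copy has read both trials, and $0$ otherwise. Primes refer to the second sketch. Checkpoints and multiples of $h$ are counted from the start of the copy.

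For each scale $h=1,2,4,\dots$, take the $k+2$ multiples of $h$ with ages in $[h,(k+3)h)$, provided that they all exist. They are checkpoints. Let $w=w_h$ be the largest of their ages, and let $\Pi$ be the polynomial of degree at most $k+1$ that interpolates $v/N$ at them. With $\ell=\ell_t(w)$ and a large constant $C_1=C_1(k)$, define
$$a_h=\Pi(t)-\Pi(t-1),\qquad U=\frac{u(t-w)}N,\qquad\hat Q=\frac{v'(t)-v'(t-w)}{N^2},$$
$$I_h=[a_h-\rho_h,\ a_h+\rho_h],\qquad\rho_h=C_1\,\frac{U+\sqrt{\hat Q\,\ell}+\ell}{w}.\tag{1}$$
It is enough to compute an upper bound on $\rho_h$ within a constant factor, and to round the endpoints outward to multiples of $1/N$. Leading-bit operations thus replace logarithms and square roots.

```
procedure Track        (one copy)
  for each trial do
    update both sketches;
    J := [0,1];
    for h = 1, 2, 4, ... while scale h is available do
      compute I_h by (1);  J := proj_J(I_h);
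    end for
    output the left endpoint of J;
  end for
```

Figure 2: The tracker

**Theorem 6** *For every fixed $k$ there is a deterministic $k$-adaptive tracker that uses $O_k(\log t)$ bits at time $t$. Its worst-case time per trial is $O(1)$ for $k=0$, and $O_k(\log t)$ for $k\ge1$.*

**Proof.** Constants $C$ depend only on $k$ and may change from line to line. Put $Z_s=(X_s-X_{s-1})^2$ for even $s$, and $Z_s=0$ for odd $s$. These variables are independent. With probability at least $1-\delta$, the conclusion of Lemma 4 holds for both $(X_s)$ and $(Z_s)$, and we assume this from now on.

Fix a time $t$ and an available scale $h$. Write $w,D,V,\ell$ for $w_h,D_t(w_h),V_t(w_h),\ell_t(w_h)$, and put $b=\sqrt{V\ell}+\ell$. Rounding the trials changes any window sum, of the $X_s$ or of the $Z_s$, by $O(1)$.

*The centre.* Let $P$ attain $D$. Let $\tilde P$ be the polynomial with $\tilde P(s)-\tilde P(s-1)=P(s)$ that agrees with $S/N$ at $t-w$. By Lemma 4,
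$$|S(s)/N-\tilde P(s)|\le wD+Cb\qquad(t-w\le s\le t).$$
Theorem 3 therefore gives
$$U\le wD+Cb.\tag{2}$$
By Lagrange's formula, $a_h$ is a linear function of the $k+2$ interpolated values, with coefficients at most $C/h$ in absolute value. Applied to the values of $\tilde P$, this function returns $P(t)$. Since $|P(t)-\mu_t|\le D$,
$$|a_h-\mu_t|\le CD+C(b+U)/w.\tag{3}$$

*The radius.* At the times in the window $|P|\le2$, and $P(s)-P(s-1)$ changes sign at most $k$ times. So the total variation of $P$ over these times is at most $4(k+1)$. Summing over consecutive times in the window, it follows that
$$\sum(\mu_s-\mu_{s-1})^2\le8wD^2+32(k+1).$$
Let $Q$ be the sum of the $Z_s$ over the window. For even $s$,
$$E[Z_s]=Var(X_s)+Var(X_{s-1})+(\mu_s-\mu_{s-1})^2,$$
and hence $V-1\le E[Q]\le V+8wD^2+C$.

Since $Var(Z_s)\le E[Z_s]$, Lemma 4 gives $|Q-E[Q]|\le E[Q]/2+C\ell$. A fluctuation never exceeds the window sum, so Theorem 3 gives $Q-C\le\hat Q\le2Q+C$. Together,
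$$V\le C(\hat Q+\ell),\qquad\hat Q\le C(V+wD^2+\ell).\tag{4}$$

For $C_1$ large enough, (3) and the first part of (4) imply
$$\mathrm{dist}(\mu_t,I_h)\le C\,D_t(w_h).$$
By (2), the second part of (4), and $D\sqrt{\ell/w}\le D+\ell/w$, we also have $|I_h|\le CB_t(w_h)$. As $D_t(w_h)$ is nondecreasing in $h$, Lemma 5, started from $[0,1]$, yields
$$|\hat\mu_t-\mu_t|\le C\,B_t(w_h)\quad\text{for every available scale }h.\tag{5}$$

*All windows.* Let $w\le t$ be arbitrary. If $w<2(k+3)$, the required bound is trivial, since $B_t(w)\ge1/w$. Otherwise take the largest scale with $(k+3)h\le w/2$. It is available, and $w/6\le w_h\le w$. Hence $B_t(w_h)\le CB_t(w)$, and the tracker is $k$-adaptive.

*Resources.* The sketches take $O_k(\log N)$ bits, and $N<4t$. The points needed for one scale lie among $O_k(1)$ consecutive checkpoints. So the intervals $I_h$ can be produced and consumed during one listing of the sketches, in $O_k(1)$ words and $O_k(\log N)$ operations.

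For $k=0$, group the trials into batches of length $\beta$, a power of two of order $\log N$. Feed the sketches the batch sums, and use only scales $h\ge\beta$. Restricting to batch boundaries cannot increase a fluctuation, so (5) holds at each boundary. Spread the $O(\log N)$ operations for a batch over the next $\beta$ trials. This takes constant time per trial, and the output at time $t$ is the estimate for some time $t'\ge t-2\beta$ (or $0$ if none is ready).

If $w\ge100\beta$, some scale available at $t'$ has a window of length $\Theta(w)$ contained in $(t-w,t]$. Then (5) and $|\mu_t-\mu_{t'}|\le2D_t(w)$ give error $O(B_t(w))$. If $w<100\beta$, then $\ell_t(w)/w=\Omega(1)$ and the bound is trivial. ∎ (Theorem 6)

## 5 From One-Shot Estimators to Trackers

A quantile cannot be read off a running sum. However, a proposed value can be checked with one, and this turns out to be enough.

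Fix a horizon $N\ge2$ and independent trials $X_1,\dots,X_N$ in any space. Let $\psi(x,X)$ be the *score* of a candidate $x$ on a trial $X$, and let $p$ be a target. Both take values in $\{0,1/N,\dots,1\}$. Put
$$g_s(x)=E[\psi(x,X_s)]-p,\qquad\Delta_t(w)=\max_{t-w<s\le t}\ \sup_x|g_s(x)-g_t(x)|.$$
We want candidates $x_t$ with $|g_t(x_t)|$ small. Let $r_j=2^{-j}$ and $n_j=4^jn_0$, where $n_0$ is the least power of two that is at least $10\ln(N/\delta)$.

**Definition 7** *A solver is a family of one-shot algorithms $A_0,A_1,\dots$, where $A_j$ reads $T_j$ trials and outputs a candidate, with $T_j\ge n_j$ and $T_{j+1}\ge2T_j$. For every $\tau\le N$, it must satisfy the following. If $A_j$ is run on a fixed interval of times $s$ throughout which $\sup_x|g_s(x)-g_\tau(x)|\le r_j/32$, then its output $x$ has $|g_\tau(x)|\le r_j$ with probability at least $1-\delta/N^4$.*

**Theorem 8** *Given a solver and the ability to evaluate $\psi$, there is an algorithm that stores one running $A_j$, two candidates and $O(\log N)$ further bits, and has the following guarantee. With probability at least $1-\delta$, for all $t\le N$ and all $j$ such that $12T_j\le t$ and $\Delta_t(12T_j)\le r_j/32$, its output satisfies $|g_t(x_t)|\le8r_j$.*

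The algorithm prepares a replacement while the current answer remains in use, as is done for subtrees in [12]. A single replacement at a time will serve all scales.

**Proof.** We may assume $n_0\le N$, since otherwise the statement is empty.

To *monitor* a candidate, feed its scores on subsequent trials, multiplied by $N$, to a new sketch with $k=0$, $m=8$, $\eta=1$. Whenever the number of monitored trials is a multiple of $n_i$, the sketch estimates the average score on the last $n_i$ of them. The candidate *passes a test of level $i$* if this estimate is within $3r_i$ of $p$, and fails otherwise.

The algorithm outputs a monitored candidate, the *incumbent*, which has a level $\kappa$. Initially the incumbent is arbitrary and $\kappa=-1$. A *job* of level $\kappa+1$ is always in progress. It runs $A_{\kappa+1}$ and then monitors the result for $n_{\kappa+1}$ trials. There are three rules:

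- If the new candidate passes all its tests, it becomes the incumbent, keeps its sketch, and $\kappa$ increases by one.
- If it fails a test, the job starts again.
- If the incumbent fails a test of some level $i\le\kappa$, take the least such $i$, set $\kappa=i-1$, and abandon the job for one of level $i$.

The first rule takes precedence, then the third. The memory bound follows from Theorem 3.

A candidate is determined before any block of trials on which it is tested. By Hoeffding's maximal inequality, the centred partial sums of its scores on a block of level $i$ all stay within $r_in_i/2$, except with probability $2e^{-n_0/2}$. We take a union bound over the at most $2N^2$ choices of starting time, level and monitored candidate. We do the same for the solver's guarantee, over the at most $N^3$ choices of starting time, level and $\tau$. With probability at least $1-\delta$ none of these events fails, and we assume so.

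Fix $t$ and $j$ as in the statement. We may take $j\ge4$, since $|g_t|\le1$. Write $g=g_t$. On a block of level $i\le j$ inside $(t-12T_j,t]$, the running sum of the scores of $x$ stays within $r_in_i$ of a line of slope $p+g(x)$. By Theorem 3, the estimated average is within $2r_i$ of $p+g(x)$. Also, a job of level $i$ lasts at most $2T_i$ steps. So at all times in $(t-10T_j,t]$ the following hold.

(a) An incumbent of level at least $j$ has $|g|\le5r_j\le r_{j-3}$. Indeed, it passed a test of level $j$ on a block within the last $2n_j$ steps.

(b) For $i\le j$, a candidate with $|g|\le r_i$ fails no test of level at most $i$.

(c) A job of level $i\le j$ began inside $(t-12T_j,t]$. Hence, unless abandoned, it installs an incumbent with $|g|\le r_i$.

Call the algorithm *settled* if $\kappa\ge j-3$ and the incumbent has $|g|\le r_{j-3}$. This property persists. By (b) the level cannot fall below $j-3$, and by (a) and (c) every successor again has $|g|\le r_{j-3}$. It remains to show that the algorithm settles by time $t$.

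If $\kappa\ge j$ at any time in $(t-10T_j,t]$, it is settled by (a). Otherwise, until a new incumbent is installed, $\kappa$ can only decrease, and by (c) each of its values lasts at most $2T_{\kappa+1}$ steps. So an incumbent is installed within $\sum_{i\le j}2T_i\le4T_j$ steps. If its level is $i$, it has $|g|\le r_i$. By (b) and (c), when $i<j-3$ it keeps this level until an incumbent of level $i+1$ replaces it, at most $2T_{i+1}$ steps later. The algorithm thus settles within another $4T_j$ steps, before time $t$. ∎ (Theorem 8)

For quantiles, let $X_s$ have a continuous distribution function $F_s$ on the real line, and let $\psi(x,X)$ be the indicator of $X\le x$. Then $g_s=F_s-p$, and $\Delta_t(w)$ is the drift in Kolmogorov distance.

**Lemma 9** *For this score there is a solver with $T_j=C(4^jL+2^jL^2)$, where $L=\lceil\ln(N/\delta)\rceil$ and $C$ is an absolute constant. It stores two trials and $O(\log N)$ bits, and accesses trials only through comparisons.*

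**Theorem 10** *For every $p\in(0,1)$ there is a deterministic comparison-based algorithm that stores $O(1)$ trials and $O(\log t)$ further bits, and has the following guarantee. For independent trials with continuous distribution functions, with probability at least $1-\delta$, for all $t$,*
$$|F_t(x_t)-p|\le C\min_{1\le w\le t}\left(\Delta_t(w)+\sqrt{\frac{L_t}{w}}+\frac{L_t^2}{w}\right),\qquad L_t=\ln\frac{et}\delta,$$
*where $C$ is an absolute constant.*

The last term is dominated by the middle one when $w\ge L_t^3$.

**Proof.** Use overlapping copies as in Section 4. Copy $N$ runs the algorithm of Theorem 8 with the solver of Lemma 9, confidence parameter $\delta/N$, and $p$ rounded to a multiple of $1/N$. The failure probabilities sum to less than $\delta$.

Given $t$ and $w$, let $\epsilon$ be the expression in parentheses. Take the largest $j\ge0$ with $r_j\ge C'\epsilon$, for a large constant $C'$. If there is none, the claim is trivial. Otherwise $12T_j\le w/2$ and $\Delta_t(12T_j)\le r_j/32$, so the error is at most $8r_j+1/N=O(\epsilon)$. ∎ (Theorem 10)

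## 6 Lower Bounds

A counting argument shows that the memory in Theorem 6 is optimal up to a constant factor, for fixed $\delta$.

**Proposition 11** *Every $k$-adaptive tracker needs at least $\frac12\log_2(t/\ell_t(t))-O(1)$ bits at time $t$ in the worst case. This holds even for identically distributed Bernoulli trials, and with free access to $t$ and to a random tape.*

**Proof.** We may assume $\ell_t(t)\le t$. The error is then at most $\epsilon=O(\sqrt{\ell_t(t)/t})$ with probability at least $1/2$. Choose the mean uniformly among $H\ge1/(3\epsilon)$ values spaced $3\epsilon$ apart. For a fixed tape, $b$ bits allow at most $2^b$ outputs, and each output is correct for at most one of these means. Hence $2^b/H\ge1/2$. ∎

The next result explains why a constant number of ordinary counters would not do. It covers any fixed collection of window sums or exponential averages, however they are combined.

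**Theorem 12** *There is an absolute constant $c>0$ such that the following holds for $n\ge6$ and $K\ge1$. Let $\hat\mu_n$ be any function, possibly randomized, of $q$ real linear forms in $X_1,\dots,X_n$ fixed in advance. Suppose that for all independent trials in $[0,1]$, with probability at least $1-1/n$,*
$$|\hat\mu_n-\mu_n|\le K\min_{w\le n}\Big(D_n(w)+\sqrt{(\ln n)/w}\Big),$$
*where $D_n$ is taken with $k=0$. Then $K\ge c\,(n/\ln n)^{1/(2q+2)}$. In particular, constant $K$ requires $q=\Omega(\log n)$.*

Theorem 6 with $\delta=1/n$ meets this accuracy requirement with constant $K$, in a constant number of words.

**Proof.** Put $w_0=\lceil\ln n\rceil$, $\rho=(n/w_0)^{1/(q+1)}$ and $w_i=\lfloor w_0\rho^i\rfloor$. We may assume $\rho\ge2$. For $1\le i\le q+1$, let block $i$ consist of the times with ages in $[w_{i-1},w_i)$.

There are $q+1$ blocks and only $q$ forms. So some nonzero vector $z$, constant on each block and zero elsewhere, is annihilated by all the forms. Let block $i$ carry its largest absolute value, and scale $z$ so that its value there is
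$$a=\tfrac1{40}\sqrt{(\ln n)/w_{i-1}}\le\tfrac1{40}.$$

Let each trial be its mean plus independent noise of density $4\cos^2(2\pi y)$ on $[-1/4,1/4]$. Consider three sequences of means:

- $\mu$, identically $1/2$;
- $\mu'=\mu+z$;
- $\mu''$, obtained from $\mu'$ by setting the last $w_{i-1}$ means to $1/2+a$.

The forms have the same joint distribution under $\mu$ and $\mu'$. The sequences $\mu'$ and $\mu''$ differ in at most $w_{i-1}$ places, by at most $2a$ in each.

The derivative of the square root of the noise density has squared $L^2$ norm $4\pi^2$. So a shift by $y$ has Hellinger affinity at least $1-2\pi^2y^2$. The affinity between the laws of the trials under $\mu'$ and $\mu''$ is therefore at least
$$\exp(-16\pi^2a^2w_{i-1})\ge n^{-1/10}.$$
The two error probabilities of any test sum to at least half the squared affinity. Thus any test between $\mu$ and $\mu''$ based on the forms has total error at least $n^{-1/5}/2>2/n$.

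On the other hand, $\mu$ and $\mu''$ are both constant on the last $w_i$ times, and their final values differ by $a$. If $2K\sqrt{(\ln n)/w_i}<a$, the estimator would give a test with total error at most $2/n$. Hence $K\ge\frac1{80}\sqrt{w_i/w_{i-1}}\ge\frac1{80}\sqrt{\rho/2}$. ∎ (Theorem 12)

## 7 Future Work

We have not optimized constants. It would be useful to know the tradeoff between the factor $C$ in Definition 2 and the constant in front of $\log t$ in the memory.

We also do not know whether the term $L_t^2/w$ in Theorem 10 can be removed while storing only a constant number of trials.

## Appendix: Proof of Lemmas

**Proof of Lemma 4.** We use the maximal form of Bernstein's inequality [7]. For independent centred variables bounded by $1$ in absolute value, with total variance at most $v$, all partial sums are at most $\sqrt{2vy}+2y$ in absolute value, except with probability $2e^{-y}$.

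Take integers $j\ge0$, $a\ge1$ and $0\le i\le j+1$. Consider the centred partial sums running forward from time $a2^j+1$, and those running backward from time $a2^j$, for as long as their variance is at most $2^i$. Apply the inequality with $v=2^i$ and $y=\ln(10a^2(j+2)^3/\delta)$. The total failure probability is at most
$$\sum_{j\ge0}\sum_{a\ge1}\frac{4\delta}{10\,a^2(j+2)^2}\le\frac\delta2.$$

Given a window, choose $j$ with $2^j\le w<2^{j+1}$. The window contains a time $a2^j$ with $1\le a\le2t/w$, so $y=O(\ell_t(w))$. Choose the least $i\ge0$ with $2^i\ge V$. Then $i\le j+1$ and $2^i\le2V+1$. The sum over any subinterval of the window is a signed sum of at most two of the partial sums bounded above. ∎ (Lemma 4)

**Proof of Lemma 5.** We have $\mathrm{proj}_J(y)\le\max\{\min J,\ y\}$ for all $J$ and $y$. Since $\min I_i\le\mu+d_i$, induction gives $\min J_i\le\mu+d_i$. For $i\ge1$ it follows that
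$$\max J_i\le\max\{\min J_{i-1},\ \max I_i\}\le\mu+d_i+|I_i|,$$
and the same bound is clear for $i=0$. Symmetrically, $\min J_i\ge\mu-d_i-|I_i|$. Finally, $J_n\subseteq J_i$. ∎ (Lemma 5)

**Proof of Lemma 9.** Write $F=F_\tau$. Algorithm $A_j$ sets $x$ to its first trial and then performs stages with $r=1/2,1/4,\dots,r_j$. A stage begins with $|F(x)-p|\le2r$ and must end with $|F(x)-p|\le r$. Throughout the run, every interval has probability within $r/16$ of its probability under $F$. Each estimate below fails with probability at most $e^{-C'L}$, where $C'$ can be made as large as we wish by increasing the sample sizes by a constant factor.

First compute the frequency $f$ of trials at most $x$ among $O(L/r^2)$ trials, so that $|f-F(x)|\le r/8$. If $|f-p|\le7r/8$, the stage is complete. Otherwise suppose $f<p-7r/8$; the other case is symmetric. Then $F(x)<p-3r/4$. Repeat the following attempt up to $O(L)$ times.

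1. Let $y$ be the smallest trial exceeding $x$ among the next $1/r$ trials, or $y=x$ if there is none.
2. Compute the frequency $f'$ of the interval $(x,y]$ among $O(L/r)$ further trials.
3. If $|f+f'-p|\le3r/4$, replace $x$ by $y$ and end the stage.

Let $d=F(y)-F(x)$. By Chernoff's bounds, $|f'-d|\le r/8$ if $d\le4r$, and $f'>3r$ if $d>4r$. Acceptance implies $f'\le2r+r/8+3r/4<3r$. Hence an accepted $y$ has $d\le4r$ and
$$|F(y)-p|\le3r/4+r/8+r/8=r.$$
Conversely, every $y$ in the interval $G=\{y:p-r/2\le F(y)\le p\}$ is accepted.

A trial falls in $G$ with probability at least $r/4$, and between $x$ and $G$ with probability at most $7r/4$. As $r\le1/2$, an attempt produces $y\in G$ with probability at least
$$(1-7r/4)^{1/r}\big(1-(1-r/4)^{1/r}\big)\ge\frac1{64}\cdot\frac15.$$
So some attempt is accepted, except with probability $e^{-C'L}$.

A stage reads $O(L/r^2+L^2/r)$ trials. These numbers sum to at most $T_j$, and the algorithm idles for the remaining steps. A run that fits within the horizon involves $O(N)$ of the failure events above, so for large $C'$ their total probability is at most $\delta/N^4$. The algorithm stores $x$, $y$ and a constant number of counters. ∎ (Lemma 9)
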